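# Prompt and Complete Strategic Isolation Restores the SIS Outbreak Threshold on Scale-Free Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a protection game against the stochastic susceptible-infected-susceptible (SIS) epidemic, started from one agent, on the tree that is the local limit of the configuration model. Susceptible agents may adopt partially effective protection. Infected agents either isolate completely or pay a fine proportional to their number of infected neighbors. All agents are myopic and respond instantly. We prove that every positive fine creates a positive outbreak threshold, for every degree distribution with finite mean. This includes scale-free networks, where the threshold without the fine is zero. For supercritical power-law networks with exponent $\tau>2$, we then determine the critical fine as the infection rate $\beta$ tends to zero. Relative to the cost of isolation, it has order $\beta^{(\tau-2)/(3-\tau)}$ if $\tau\le 5/2$. If $\tau>5/2$, it is asymptotic to $\alpha\beta/((2\tau-5)\log(1/\beta))$, where $\alpha$ is the relative susceptibility of a protected agent.

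## 1 Introduction

Highly connected agents make recurrent infections hard to contain. A hub infects many neighbors, and they reinfect it as soon as it recovers. On random networks with power-law degrees, this feedback sustains an SIS epidemic at every positive infection rate [7]. It is natural to ask whether incentives can break the feedback when nobody knows which agents are the hubs, and how strong they must be. Two lines of work bear on this question.

The first treats protection as a game, usually under a mean-field approximation [1]–[3]. Satapathi and Hota [1] prove that the degree-based game has at most one endemic equilibrium, and they propose the design of incentives as a next step. In their model, the choices of susceptible agents change the endemic level but not the threshold. Eksin, Shamma and Weitz [4] bound reproduction numbers in a network game where infected agents care about healthy neighbors. Responses to the number of infected neighbors are studied through approximations and simulations in [5], [6]. The model of [6], in which infected agents also respond, is the closest to ours.

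The second line treats the exact stochastic process. On a Galton–Watson tree, the SIS threshold is positive if and only if the offspring distribution has an exponential moment [8], [9]. Temporary immunity does not restore the threshold on power-law networks [10], [11]. The rigorous remedies known to us depend on the degree. They cure hubs faster [12], reduce their transmission rates [13], remove them [14], or isolate agents at a rate that grows with their number of healthy neighbors [15].

In this paper, we place the payoffs of [1] on the stochastic network. We take the protection of infected agents to be complete isolation, and we make their penalty proportional to the number of cases among their contacts. This rule does not use degrees. Theorem 1 shows that any positive fine gives a positive threshold for every degree distribution with finite mean. Theorem 2 identifies the critical fine for power laws at small infection rates. It gives the order when $\tau\le5/2$ and the exact leading constant when $\tau>5/2$.

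The process is not monotone, since additional infections can cause isolation. We prove extinction through a duality inequality with an auxiliary chain, which leads to a product recursion of the kind introduced in [9]. The survival proof uses estimates on stars in the spirit of [7], [8], and two-level stars as in [10].

## 2 Networked SIS Epidemic under Strategic Isolation

### 2.1 Network Model

Let $(p_d)_{d\ge1}$ be a degree distribution with finite mean $d^{\mathtt{avg}}$, and define $\xi$ by $\mathbb P(\xi=d-1)=dp_d/d^{\mathtt{avg}}$. Let $\mathcal T$ be the random tree whose root $o$ has $d$ children with probability $p_d$, and whose other vertices have independent numbers of children distributed as $\xi$. We write $d_x$ for the number of children of $x$. The configuration model with i.i.d. degrees of law $(p_d)$ converges locally to $\mathcal T$ [17].

We call the network a *power law with exponent* $\tau>2$ if $p_dd^{\tau}$ is bounded above and below by positive constants for large $d$, and $\mathbb E\xi\in(1,\infty]$.

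### 2.2 Game-Theoretic Protection Adoption

Infected agents recover at rate $1$. Let $n_v$ be the number of infected neighbors of $v$. An infected agent either remains *active* or isolates, with respective payoffs
$$F_{\mathtt{IU}}=-c_{\mathtt{IU}}\,n_v,\qquad F_{\mathtt{IP}}=-c_{\mathtt{IP}},$$
where $c_{\mathtt{IU}},c_{\mathtt{IP}}>0$. An isolated agent does not transmit. With ties resolved in favor of isolation, the agent is active exactly when
$$n_v<k:=\lceil c_{\mathtt{IP}}/c_{\mathtt{IU}}\rceil .$$
Thus a small fine corresponds to a large $k$.

Let $m_v$ be the number of active neighbors of a susceptible agent $v$. Following [1], its payoffs without and with protection are
$$F_{\mathtt{SU}}=-L\beta m_v,\qquad F_{\mathtt{SP}}=-c_{\mathtt P}-L\alpha\beta m_v,$$
where $\alpha\in(0,1)$ and $L,c_{\mathtt P}>0$. It protects exactly when $\beta m_v>\theta:=c_{\mathtt P}/(L(1-\alpha))$. Each active neighbor infects it at rate $a_v\beta$, where $a_v=\alpha$ if it protects and $a_v=1$ otherwise.

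These choices form a Nash equilibrium at every epidemic state. As in the fast-learning limit of [1], they are updated instantly.

Initially only $o$ is infected. The epidemic *dies out* if almost surely only finitely many vertices are ever infected, and it *survives* otherwise. Probabilities include the randomness of $\mathcal T$.

**Remark 1.** Whether an outbreak reaches $M$ vertices depends only on the ball of radius $M$ around its origin. For the configuration model on $n$ vertices with a uniformly chosen origin, local convergence therefore gives
$$\lim_{M\to\infty}\lim_{n\to\infty}\mathbb P(\text{outbreak size}\ge M)=\mathbb P(\text{the outbreak on }\mathcal T\text{ is infinite}).$$

## 3 Analysis of the Outbreak Threshold

We first give a survival condition that ignores reinfection.

**Lemma 1.** *If $\beta\le\min(1,\theta)$ and $\mathbb E\min(\beta\xi,k-1)>17$, then the epidemic survives.*

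*Proof.* A vertex that has never been infected is exposed only to its parent, so it does not protect. When $x$ is first infected, give each child an exponential clock of rate $\beta$. Among the clocks that ring before $x$ recovers, the first $k-1$ cause infections, because $n_x<k$ just before each of them. These infections form a Galton–Watson process.

With probability $e^{-1}$, the vertex $x$ stays infected for one time unit. In that time each clock rings with probability at least $\beta/2$. For a binomial variable $B$ with mean $\mu$ and for $K\ge1$, Cauchy–Schwarz gives
$$\mathbb E\min(K,B)\ge \mathbb E\frac{KB}{K+B}\ge\frac{K\mu}{K+1+\mu}\ge\frac{\min(K,\mu)}3 .$$
The offspring mean is thus at least $\mathbb E\min(\beta\xi,k-1)/(6e)>1$. ∎

For the opposite direction, define
$$\Lambda:=1+\beta k,\qquad d_0:=\frac{k}{\beta\Lambda}.$$

**Theorem 1.** *There is $c_0=c_0(\alpha,\theta)>0$ such that the epidemic dies out whenever*
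$$\Lambda^2\Big(\beta+\beta\,\mathbb E[\xi;\xi<d_0]+k\,e^{\alpha\beta k}\,\mathbb P(\xi\ge d_0)\Big)\le c_0. \tag{1}$$
*In particular, for every degree distribution with finite mean and every finite $k$, the epidemic dies out for all sufficiently small $\beta$.*

The proof is in Appendix A.2. For power laws, condition (1) is asymptotically sharp in the following sense.

**Theorem 2.** *Suppose that the network is a power law with exponent $\tau>2$, and fix $\alpha$ and $\theta$.*

1. *Let $\tau\le5/2$. There are $c,C>0$ such that, for all sufficiently small $\beta$, the epidemic dies out if $k\le c\beta^{-(\tau-2)/(3-\tau)}$ and survives if $k\ge C\beta^{-(\tau-2)/(3-\tau)}$.*
2. *Let $\tau>5/2$ and $\eta\in(0,1)$, and define*
$$k^\star(\beta):=\frac{2\tau-5}{\alpha\beta}\log\frac1\beta .$$
*For all sufficiently small $\beta$, the epidemic dies out if $k\le(1-\eta)k^\star(\beta)$ and survives if $k\ge(1+\eta)k^\star(\beta)$.*

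The proof is in Appendix A.3. The following heuristic explains the constant. A vertex with about $\beta^{-2}$ neighbors quickly infects about $k$ of them and then isolates. After recovering it protects itself, and it escapes reinfection with probability about $e^{-\alpha\beta k}$. It therefore causes about $ke^{\alpha\beta k}$ infections in total. Each one reaches a similar vertex with probability about $\beta^{2(\tau-2)}$. The product equals one at $k\sim k^\star$.

## 4 Comparison among Degree Distributions

The table restates Theorem 2 in terms of the fine.

| Exponent | Critical $c_{\mathtt{IU}}/c_{\mathtt{IP}}$ as $\beta\to0$ |
|---|---|
| $2<\tau\le5/2$ | of order $\beta^{(\tau-2)/(3-\tau)}$ |
| $\tau>5/2$ | $(1+o(1))\,\dfrac{\alpha\beta}{(2\tau-5)\log(1/\beta)}$ |

**The exponent $5/2$.** Suppose that infected agents react to the infection pressure $\beta n_v$, as susceptible agents do, so that $k=\lceil\theta'/\beta\rceil$ for a fixed $\theta'>0$. By Theorem 2, the epidemic then dies out for all small $\beta$ if $\tau>5/2$, and survives for all small $\beta$ if $\tau<5/2$. The boundary is thus $5/2$, whereas the mean-field boundary is $3$. The exponent $5/2$ also appears in the metastable density of the uncontrolled process [16].

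**The role of partial protection.** Without the fine, the process dominates an ordinary SIS epidemic with rate $\alpha\beta$. Its threshold on a power law is then zero [8]. With the fine and $\tau>5/2$, the leading term of the critical fine is proportional to $\alpha$. So the two measures are complementary.

**The assumptions.** If isolated agents still transmitted at a positive rate, the same domination would make the threshold on a power law zero again. Our proofs also rely on instant responses and do not cover revision at a finite rate.

## 5 Conclusion

Under instant responses and complete isolation, an arbitrarily small fine per infected contact creates an outbreak threshold, even when the degree variance is infinite. For power laws and small infection rates, we found the order of the critical fine, and its leading constant when $\tau>5/2$. The leading constant for $\tau\le5/2$ remains open. So does the extinction time on finite networks that start with widespread infection.

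## Appendix A: Omitted Proofs

### A.1 Preliminaries

Label an infected vertex $\downarrow$ if its current infection came from its parent, and $\uparrow$ if it came from a child. The initial infection is labeled $\downarrow$. Let $j_x$ be the number of $\downarrow$ children of $x$. Since $x$ transmits only when $n_x<k$, we always have $j_x\le k$.

We use three standard facts.

**(F1)** Let $\omega_t$ and $X_t$ be finite Markov chains with generators $\mathcal L$ and $\hat{\mathcal L}$. If $\mathcal LH\ge\hat{\mathcal L}H$ for a function $H(\omega,X)$, then $\mathbb EH(\omega_t,X_0)\ge\mathbb EH(\omega_0,X_t)$. This follows by differentiating $e^{s\mathcal L}e^{(t-s)\hat{\mathcal L}}H$ in $s$.

**(F2)** If a nonnegative process $Y$ has drift at most $M\ge0$, then $\mathbb P(\sup_{s\le t}Y_s\ge y)\le(Y_0+Mt)/y$.

**(F3)** A counting process with continuous compensator $A$ can be represented as a unit Poisson process evaluated at $A$ [18].

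### A.2 Proof of Theorem 1

Take $c_0\le\alpha/12$. Then (1) gives $\beta\Lambda^2\le\alpha/12$, and in particular $k\le d_0/4$. Steps 1–4 concern a fixed finite rooted tree $T$. Sums and products over $i$ range over the children of $x$.

**Step 1: Weights.** Call $x$ *heavy* if $d_x\ge d_0$, and *light* otherwise.

Set $h_j=\beta j$ if $\beta j\le\theta/\alpha$, and $h_j=\alpha\beta j$ otherwise. The rate at which $x$ is infected by its $\downarrow$ children is at most $h_{j_x}$. For $0\le j\le k$, define
$$g(j):=\prod_{l=1}^j\Big(1+\frac{h_l}{l}+\frac1k\Big)^{-1}.$$
Then $j(g(j-1)-g(j))=(h_j+j/k)g(j)$ for $j\ge1$, and
$$g(k)\ge e^{-\alpha\beta k-\theta/\alpha-1},\qquad \frac{j}{2k}\le1-g(j)\le\frac{\Lambda j}{k}. \tag{2}$$

Let $\delta:=g(k)/(6\Lambda)$. Put $\chi_x=0$ if $x$ has a heavy parent, and $\chi_x=1$ otherwise. We define the following quantities from the leaves upward.

For light $x$, set $\delta_x=1/12$, $b_x=0$, and
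$$s_x=4\beta\Big(\chi_x+\sum_iU_i\Big),\quad \pi_x=\min(1,s_x),\quad \rho_x=\frac\beta{\pi_x},$$
$$U_x=24\Big(s_x+\prod_i(1+\beta U_i)-1\Big).$$
Only a leaf can have $\pi_x=0$, and then we set $\rho_x=0$.

For heavy $x$, set $\delta_x=\delta$ and $\pi_x=1$. Call $x$ *capped* if $\sum_i\pi_i\le\alpha d_x/4$. In that case set $b_x=2k/(\alpha d_x)$ and $\rho_x=2\Lambda b_x$. Otherwise set $b_x=0$ and $\rho_x=\beta$. In both cases let
$$U_x=\frac2\delta\prod_i\big(1+(\rho_x+b_x)U_i\big).$$

We have $\pi_x\le U_x$ for all $x$, and $\rho_x+b_x\le1/2$ for heavy $x$.

**Step 2: An auxiliary chain.** Its states are the sets $X\subseteq T$ that contain all descendants of their members. A *top* of $X$ is a member with no parent in $X$. Define recursively
$$\sigma_x=\sum_ie_i,\qquad e_x=\begin{cases}\pi_x,&x\in X,\\ 1-e^{-b_x\sigma_x},&x\notin X.\end{cases}$$
Then $e_x\le\pi_x$, and $e_x$ is nondecreasing in $X$. Each top $x$ is removed at rate $\delta_x$. Each $x\notin X$ is added, together with its descendants, at rate $\rho_x\sigma_x$.

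Let $\omega$ be a labeled epidemic state, and let $\bar n_x$ be the number of infected children of $x$. Put $g_x=g(j_x)$ for heavy $x$ and $g_x=1$ for light $x$. Define $f_x$ by the following table.

| | susceptible | $\downarrow$ | $\uparrow$ |
|---|---|---|---|
| $x\in X$ | $g_x$ | $(1-\pi_x)g_x$ | $0$ |
| $x\notin X$ | $1$ | $e^{-b_x\sigma_x(1-\bar n_x/k)_+}$ | $e^{-b_x\sigma_x(1-\bar n_x/k)_+}$ |

The exponential accounts in advance for the infections that a hub causes before it isolates. Set $H(\omega,X)=\prod_xf_x$ and $H_x=\prod_{y\ne x}f_y$.

**Step 3: The inequality $\mathcal LH\ge\hat{\mathcal L}H$.** For $x\notin X$, define $r_x$ as follows.

- If $x$ is infected, then $r_x=\pi_x$.
- If $x$ is susceptible and capped, then $r_x=1$ when $x$ has an $\uparrow$ child, and $r_x=1-g(j_x)$ otherwise.
- In the remaining cases, $r_x=0$.

Let $I_x$ be the indicator that $x$ is infected. We show that $\hat{\mathcal L}H\le B\le\mathcal LH$, where
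$$B:=\sum_{x\in X}3\delta_x(1-f_x)H_x-H\sum_{x\notin X}(\rho_xr_x-b_xI_x)\sigma_x .$$

*The auxiliary chain.* Adding $x$ increases no factor, and it multiplies $H$ by at most $1-r_x$.

Let $P=\sum_{y\notin X}I_yb_y\sigma_y(1-\bar n_y/k)_+$. Let $\Delta_x$ be the decrease of these terms when the top $x$ is removed. Since $b_y\le1/2$, we have $\Delta_x\le\sum_{n\ge1}2^{-n}=1$.

A concave function $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(\sigma)-\varphi(\sigma-t)\le t\varphi(\sigma)/\sigma$. By induction toward the root, the decreases of $e_y$ caused by the separate removals therefore sum to at most $e_y$. Hence $\sum_x\Delta_x\le P$.

Removing $x$ increases $H$ by at most
$$e^{\Delta_x}H_x-H\le3(1-f_x)H_x+2\Delta_xH .$$
Since $\delta_x\le1/2$, we obtain $\hat{\mathcal L}H\le B$.

*Recoveries.* An epidemic transition at $y$ changes only the factors of $y$ and its parent $x$. When $y$ recovers, $f_y$ does not decrease. Neither does $f_x$, unless $x\notin X$ is capped and infected with $\bar n_x\le k$. In that case $f_x$ is multiplied by $e^{-b_x\sigma_x/k}\ge e^{-1/2}>1/2$. Recoveries therefore contribute at least
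$$\frac12\sum_{x\in X}I_x(g_x-f_x)H_x+H\sum_{\substack{x\in X\text{ heavy}\\ I_x=0}}\Big(h_{j_x}+\frac{j_x}k\Big)-H\sum_{x\notin X}I_xb_x\sigma_x. \tag{3}$$

*Transmissions.* These cause no loss if $H=0$, so assume $H>0$. Every infected $x\in X$ is then light and labeled $\downarrow$, with $\pi_x=s_x<1$.

A transmission from $x$ to a child $i$ multiplies $f_i$ by at least $1-e_i$. If $x$ is not capped, these transmissions lose at most $\beta\sigma_xH$ in total. If $x$ is capped, each also multiplies $f_x$ by $e^{2\sigma_x/(\alpha d_x)}$. Their contribution is then at least
$$\beta H\sum_{i:I_i=0}a_i\Big((1-e_i)\frac{2\sigma_x}{\alpha d_x}-e_i\Big)\ge\beta H\sigma_x\Big(\frac{2(d_x-k-\sigma_x)}{d_x}-1\Big)\ge0 .$$

A transmission from a child to $x$ can decrease only $f_x$. There are three cases.

- If $x\in X$ is heavy, the total loss is at most $h_{j_x}H$.
- If $x\in X$ is light, the loss is at most $\beta H$ per infected child. We charge it to that child, which has $\chi=1$.
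- If $x\notin X$, a loss requires that $x$ is capped and $\bar n_x<k$. It is at most $\beta\bar n_xb_x\sigma_xH\le\rho_xr_x\sigma_xH$, since $\bar n_x\le2kr_x$ by (2).

*Collecting terms.* The loss assigned to each $x\notin X$ is at most $(\rho_xr_x-b_xI_x)\sigma_xH$. It remains to check that each $x\in X$ gains at least $3\delta_x(1-f_x)H_x$.

- A susceptible light vertex has $f_x=1$ and no assigned loss.
- A susceptible heavy vertex gains at least $(j_x/k)H\ge(g(k)/\Lambda)(1-f_x)H_x$.
- An infected vertex with $f_x=0$ gains at least $g_xH_x/2$.
- An infected vertex with $f_x>0$ gains at least $\pi_xH_x/2-\beta(\chi_x+\sigma_x)H\ge\pi_xH_x/4$.

Each bound suffices, so $\mathcal LH\ge B$.

**Step 4: Expected duration.** Run the auxiliary chain on the subtree rooted at $x$, with the same weights, starting from the full subtree. Let $\Phi_x(z)=\mathbb E\exp(-z\int_0^\infty e_x\,dt)$. We claim that
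$$1/\Phi_x(z)\le1+zU_x, \tag{4}$$
for $z\in[0,1]$ if $x$ is heavy, and for all $z\ge0$ if $x$ is light.

View $\Phi_x(z)$ as the probability of avoiding killing at rate $ze_x$. Raise this rate to $zb_x\sigma_x$ while $x\notin X$, and call the resulting probability $\tilde\Phi\le\Phi_x(z)$.

After $x$ is removed, the child subtrees evolve independently. With probability $Q=\prod_i\Phi_i(\rho_x+zb_x)$, neither killing nor a return of $x$ ever occurs. Hence
$$\tilde\Phi=\frac{\delta_x}{\delta_x+z\pi_x}\Big(Q+(1-Q)\frac{\rho_x}{\rho_x+zb_x}\tilde\Phi\Big).$$
Solving gives
$$\frac1{\tilde\Phi}\le1+\frac zQ\Big(\frac{\pi_x}{\delta_x}+\frac{b_x}{\rho_x}\Big).$$
For a leaf, $Q=1$ and the terms involving $\rho_x$ are absent.

We now use induction. For heavy $x$, (4) is immediate. A light $x$ with a heavy child has $\pi_x\ge4\beta$, so $\rho_x\le1$ and the induction hypothesis applies. For light $x$, the coefficient of $z$ is thus at most $12\pi_x\prod_i(1+\beta U_i/\pi_x)$. This is at most $12e^{1/4}s_x$ if $s_x\le1$, and it equals $12\prod_i(1+\beta U_i)$ otherwise. Both are at most $U_x$, which proves (4).

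Letting $z\to0$ gives $\mathbb E\int_0^\infty e_o\,dt\le U_o$. The initial epidemic state satisfies $1-H(\omega_0,X)\le e_o$. Every state with an infection satisfies $1-H(\omega,T)\ge\min(\beta,1/(2k))$. Applying (F1) and integrating over time, we obtain
$$\mathbb E[\text{duration of the epidemic on }T]\le\frac{U_o}{\min(\beta,1/(2k))}. \tag{5}$$

**Step 5: Averaging over the tree.** Cut $\mathcal T$ at depth $R$, and let $u_0=\alpha/(12\Lambda k)$. We show by induction from the bottom that a non-root vertex has $\mathbb EU_x\le u_0$ when $U_x$ is computed with $\chi_x=0$. At depth $R$ this value is zero. Taking $\chi_x=1$ adds at most $96\beta$.

Suppose $d_x=d<d_0$. Since $\beta d_0(u_0+96\beta)\le97$, independence of the child subtrees gives $\mathbb E[U_x\mid d]\le C\beta d\Lambda/k$, with $C$ absolute.

Suppose $d_x=d\ge d_0$. The capped case contributes at most $(2/\delta)\exp(6\Lambda ku_0/\alpha)\le4/\delta$. Since $(1+\beta U_i)2^{\pi_i}\le1+2U_i$, the other case contributes at most
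$$\frac2\delta\,2^{-\alpha d/4}\,\mathbb E\prod_i(1+\beta U_i)2^{\pi_i}\le\frac2\delta\,2^{-\alpha d/4}e^{2u_0d}\le\frac2\delta .$$
Consequently
$$\mathbb EU_x\le\frac{C\Lambda\beta}{k}\mathbb E[\xi;\xi<d_0]+\frac6\delta\mathbb P(\xi\ge d_0).$$
By (1) and (2), this is at most $u_0$ when $c_0$ is small. The same conditional bounds apply at the root. By (5), the expected duration is at most a constant $M$ that does not depend on $R$.

**Step 6: The infinite tree.** Let $t_R$ be the first time at which depth $R$ is infected. We first show that $t_R\to\infty$ almost surely.

The history up to the first infection of a non-root vertex $x$ is independent of $d_x$. In the next $s$ time units, $x$ infects at most $\min(\beta d_xs,k+ks)$ children in expectation, because $j_x\le k$. Choose $s>0$ with $\mathbb E\min(\beta\xi s,k+ks)<1$.

The expected number of descending paths of length $n$ from $x$ on which successive first infections are at most $s$ apart then decays geometrically in $n$. Almost surely, no vertex starts an infinite path of this kind. If $\sup_Rt_R$ were finite, König's lemma would produce such a path.

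The process agrees with its truncation until $t_R$, so $\mathbb P(t<t_R<\infty)\le M/t$. Letting $R\to\infty$ and then $t\to\infty$ shows that the outbreak is almost surely finite.

Finally, fix $k$ and let $\beta\to0$. Then $d_0\to\infty$ and $\beta\mathbb E[\xi;\xi<d_0]\le\mathbb E\min(\beta\xi,k)\to0$. Hence (1) holds for small $\beta$. ∎

### A.3 Proof of Theorem 2

Let $\nu=\tau-2$ and $\ell=\log(1/\beta)$. For large $D$, both $\mathbb P(\xi\ge D)$ and $\mathbb P(D\le\xi\le2D)$ have order $D^{-\nu}$. The constants below do not depend on $\beta$ or $k$.

#### Part 1: $\nu\le1/2$

If $k\le c\beta^{-\nu/(1-\nu)}$ with $c\le1$, then $\beta k\le1$. The left side of (1) is $O(\beta+\beta^\nu k^{1-\nu})=O(\beta+c^{1-\nu})$, which gives extinction for small $c$.

Conversely, for $k\ge2$,
$$\mathbb E\min(\beta\xi,k-1)\ge(k-1)\mathbb P(\xi\ge(k-1)/\beta)\ge c'\beta^\nu k^{1-\nu}.$$
Lemma 1 gives survival when $k\ge C\beta^{-\nu/(1-\nu)}$ with $C$ large.

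#### Part 2: Extinction for $\nu>1/2$

Let $k\le(1-\eta)k^\star$. Then $\Lambda=O(\ell)$ and $d_0\le\beta^{-2}$. Also
$$\beta\,\mathbb E[\xi;\xi<\beta^{-2}]=O(\beta\ell+\beta^{2\nu-1}). \tag{6}$$
If $\beta k\le1$, the last term in parentheses in (1) is $O(\beta^\nu+\beta^{2\nu-1})$. Otherwise $d_0\ge\beta^{-2}/2$, and this term is $O(\ell\beta^{\eta(2\nu-1)})$. Thus (1) holds for small $\beta$.

#### Part 3: Survival for $\nu>1/2$

After rescaling $\eta$, assume that
$$k\ge K:=\lceil(2\nu-1+\eta)\ell/(\alpha\beta)\rceil .$$
In particular, $k\ge1/\beta$ for small $\beta$. Fix $\varepsilon>0$ sufficiently small in terms of $\nu$ and $\eta$, and set
$$\zeta=\beta^\varepsilon,\quad D_1=(\zeta\beta)^{-2},\quad w=\beta^{-(2\nu-1+\eta/2)},\quad T_*=e^{\ell^3}.$$
Let $D=D_1$ if $\nu<1$, and $D=D_1^\nu/\zeta$ if $\nu\ge1$.

We build an infinite tree of finite blocks. We then show that each block, once infected, infects two further blocks with probability $1-o(1)$.

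**Step 1: Blocks.** A *hub* is a vertex $u$ with $d_u\in[D_1,2D_1]\cup[D,2D]$. Reserve its first $\lceil\ell\rceil$ children. An unreserved child is *plain* if it has at most $\beta^{-1/2}$ children. Plain children never isolate.

Call $y$ *big* if $d_y\ge\zeta^2\beta^{-2}$. Fix a large integer $R$. The *halo* of $u$ consists of its descendants within distance $R$ that are reached through unreserved, non-big vertices, including the endpoint. Its *boundary* $\partial_u$ consists of the other children of $u$ and of halo vertices. Give a descendant $y$ the weight $\phi_y=(4\beta)^{\operatorname{dist}(u,y)-1}$.

Call $u$ *regular* if at most $\zeta^2d_u$ of its children are not plain, and
$$\sum_{y\in\partial_u}\phi_y\le\zeta^2/\beta .$$

By (6), for $R$ large the mean of this sum is
$$O\big(\ell+d_u\mathbb P(\xi\ge\zeta^2\beta^{-2})\big)=O\big(\zeta^{-2-2\nu}\beta^{2\nu-2}+\zeta^{-1-4\nu}\big)=o(\zeta^2/\beta).$$
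The mean number of non-plain children is $O(\ell+d_u\beta^{\nu/2})=o(\zeta^2d_u)$. Hence a hub is regular with probability $1-o(1)$, uniformly in its degree.

A *block* contains a regular hub $v$ with $d_v\in[D,2D]$, called its center, and the halo of $v$. It has $2N$ *exits*. These are descendants outside the block whose numbers of children lie in $[D,2D]$.

- If $\nu<1$, the exits are children of $v$, and $N=\lfloor cD^{1-\nu}\rfloor$ for a small $c>0$.
- If $\nu\ge1$, take $N=2$. The block also contains $\lceil\ell^4\rceil$ unreserved children of $v$ that are regular hubs with $d_u\in[D_1,2D_1]$, together with their halos. We call them *satellites*. Finally, it contains paths of length $O(\ell)$ and bounded degree that lead from distinct reserved children to the exits.

Given $d_v\in[D,2D]$, a block exists with probability $1-o(1)$. The required hub children exist by binomial concentration. For the paths, choose $M$ with $\mathbb E[\xi;\xi\le M]>1$. With probability bounded below, the branching process of vertices with at most $M$ children grows exponentially from a given reserved child. It then meets a possible exit within $O(\ell)$ generations with probability bounded below. There are $\lceil\ell\rceil$ independent attempts.

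Given their degrees, the exits have independent, unexplored subtrees. Also, $\mathbb P(\operatorname{Bin}(2N,0.9)\ge N)\ge0.99$. By induction on the number of generations, with probability at least $0.9$ the vertex $v$ starts an infinite $N$-ary tree of disjoint blocks.

Fix such a tree, and keep only the corresponding $N$ exits of each block. In Steps 2–5, time starts when a center is first infected, so the rest of its block is susceptible. All estimates hold for arbitrary non-anticipating behavior outside the block, provided that an exit and its descendants remain susceptible until the block infects that exit. We call a probability *negligible* if it is $O(e^{-c\ell^4})$.

**Step 2: An isolated hub has many plain infected children.** Let $u$ be the center or a satellite. Let $W$ be the sum of $\phi_y$ over the infected vertices of its halo, omitting the $\downarrow$ children of $u$. All jumps of $W$ have size at most one.

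Recoveries give $W$ the drift $-W$. Transmissions by a counted vertex $y$ contribute at most $(1/4+4\zeta^2)\phi_y$. Those by the $\downarrow$ children of $u$ contribute at most $4\zeta^2k$. Those by the boundary contribute at most $\zeta^2/(4\beta)$. The drift of $e^W$ is therefore at most
$$e^W\big[(e-1)(0.3W+5\zeta^2k)-(1-e^{-1})W\big]\le e^W(9\zeta^2k-W/10)\le e^{90\zeta^2k}.$$
By (F2), $W\le\zeta k$ until time $T_*$, except with negligible probability.

Let $j''$ count the plain $\downarrow$ children of $u$, and let $j'$ count its other $\downarrow$ children in the halo. If $k\ge d_u/2$, regularity gives $j'\le2\zeta^2k$.

Otherwise, $u$ has at least $d_u/4$ susceptible plain children whenever it is active. Put $Z=j'-\zeta j''$. Transmissions contribute at most $\beta d_u(2\zeta^2-\alpha\zeta/8)e^Z\le0$ to the drift of $e^Z$. Recoveries contribute at most $(2\zeta k-Z/2)e^Z\le e^{4\zeta k}$. By (F2), we have $Z\le5\zeta k$, and hence $j'\le6\zeta k$, until time $T_*$, except with negligible probability.

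Stop the process if $W\le\zeta k$ or $j'\le6\zeta k$ fails at the center or a satellite. At most $\zeta^2k$ children of $u$ lie in its boundary. Thus, before stopping,
$$u\text{ isolated}\ \Longrightarrow\ u\text{ has at least }(1-8\zeta)k\text{ plain }\downarrow\text{ children}. \tag{7}$$

**Step 3: A hub sustains the infection for time $2w$.** Let $q$ be the number of infected plain children of $u$. Set $K'=\lfloor(1-8\zeta)K\rfloor$ and $z=(1+(1-\zeta)\alpha\beta)^{-1}$. Define
$$V_u=\begin{cases}z^{\min(q,K')},&u\text{ susceptible},\\ \zeta z^{\min(q,K')},&u\text{ infected}.\end{cases}$$

If $u$ is susceptible, recoveries of its children contribute at most $(1-\zeta)\alpha\beta qV_u$ to the drift. The infection of $u$, at rate at least $\alpha\beta q$, cancels this.

If $u$ is infected, recoveries contribute at most $2z^{\min(q,K')}$. If also $q<K'$, then $u$ is active by (7). Its transmissions then contribute at most $-c\zeta\beta^2d_uz^q\le-2z^q$.

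In all cases, the drift of $V_u$ is at most $2z^{K'}=\beta^{2\nu-1+\eta+o(1)}=o(1/w)$.

Call $u$ *lit* when $V_u\le1/2$. A lit susceptible hub is infected at rate at least $1/2$. A *trial* starts at a stopping time $S$ at which $u$ is infected. It *fails* if $u$ becomes unlit by time $S+2w$, before the process is stopped.

During a trial, the process
$$2\big(V_u(t)+2z^{K'}(S+2w-t)\big)$$
is a nonnegative supermartingale. It starts at most at $2\zeta+8wz^{K'}=o(1)$, and it is at least one at failure. So a trial fails with conditional probability $o(1)$.

Extend this supermartingale before $S$ by its initial upper bound, and freeze it when the trial ends. Those of distinct satellites have no common jumps, apart from downward jumps at their starting times. Their product is therefore a supermartingale. Hence trials at $n$ distinct satellites all fail with probability at most $2^{-n}$.

**Step 4: A lit hub is often active.** We use only polynomially many counting processes, each with intensity at most $\beta^{-C}$. By (F3), Poisson tail bounds and a union bound, except with negligible probability the count $\mathsf N$ and compensator $A$ of each satisfy
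$$A/2-\ell^4\le\mathsf N\le2A+\ell^4 \tag{8}$$
on every subinterval of $[0,T_*]$.

For a subinterval before stopping, let $t_{\rm lit}$, $t_{\rm inf}$ and $t_{\rm act}$ be the times for which $u$ is lit, infected and active. Its numbers of infections and recoveries differ by at most one. So (8) gives $t_{\rm lit}\le9t_{\rm inf}+12\ell^4$.

The recoveries of its plain $\downarrow$ children exceed its transmissions to plain children by at most $k$. By (7) and (8),
$$(k/2)(t_{\rm inf}-t_{\rm act})\le2k+4\beta d_ut_{\rm act}+4\ell^4 .$$
Since $k\ge1/\beta$ and $\beta^2d_u\ge1$, we conclude that
$$t_{\rm lit}\le C(\beta^2d_ut_{\rm act}+\ell^4). \tag{9}$$

If a neighbor of $u$ in the block remains susceptible throughout the interval, then (8) gives $\alpha\beta t_{\rm act}\le2\ell^4$. With (9), this yields the following statement.

**(T)** If $t_{\rm lit}\ge\ell^5\beta d_u$, then every neighbor of $u$ in the block is infected at some time in the interval.

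**Step 5: A block infects two exits with probability $1-o(1)$.**

*Case (a): $\nu<1$.* With probability $1-o(1)$, the center is lit throughout $[0,w]$. By (9), it is then active for time at least $cw/(\beta^2D)$. If fewer than two exits were infected, their first infections would have compensator at least
$$\alpha\beta(N-1)\frac{cw}{\beta^2D}\ge c'\zeta^{2\nu}\beta^{-\eta/2}\gg\ell^4 .$$
This contradicts (8).

*Case (b): $\nu\ge1$.* Divide time into windows of length $w$. Our choice of $\varepsilon$ ensures that $\ell^{10}\beta D=o(w)$. Call a window *good* if the center is lit for at least half of it. The first window is good with probability $1-o(1)$.

In a good window, (T) shows that every satellite is infected at some time. Start a trial at the first such time for each satellite. Except with negligible probability, some satellite stays lit throughout the next window.

In that next window, start a trial at the center whenever it is infected and no trial is running. The center is susceptible between trials. By (T) applied to the lit satellite, each such gap lasts at most $2\ell^5\beta D_1$. Except with negligible probability, fewer than $\ell^4$ successive trials fail. The gaps then total $o(w)$, so this window is also good.

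By a union bound, all complete windows before $T_*$ are good with probability $1-o(1)$. In each of them, (T) shows that the first vertex of every exit path is infected.

Vertices on these paths never isolate. From each such time, the infection therefore reaches the exit within time $O(\ell)$ with conditional probability at least $(c\beta)^{C\ell}\ge e^{-C'\ell^2}$. Alternate windows provide at least $T_*/(3w)$ non-overlapping attempts. So both exits are infected with probability $1-o(1)$.

**Step 6: Combining the blocks.** Blocks influence one another, so we use a worst-case supermartingale. Declare the first block *selected* when its center is infected. The first two exits infected by a selected block make their own blocks selected.

The state of a block consists of its labels and the set of exits infected so far. Its transition rates depend on finitely many outside vertices. Let an adversary choose the states of those vertices, subject to the proviso in Step 1. This is a control problem with finitely many states and actions.

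Let $\psi$ be the supremum of $\mathbb E\,2^{-Y}$ over the adversary's strategies, where $Y$ is the number of selections that the block has yet to make. By Step 5, $\psi\le1/4+o(1)\le1/2$ in the initial state. When the block has no infection, $\psi=1$, since the adversary can keep it free of infection.

By dynamic programming, $\psi\cdot2^{-(\text{selections already made})}$ has nonpositive drift under every action. Each epidemic transition changes only one block, except at the first infection of an exit. If that infection is a selection, it introduces a new factor $\psi\le1/2$. Hence the product of $\psi$ over the selected blocks is a nonnegative local supermartingale.

This product starts at most at $1/2$, and it ends at $1$ if the outbreak is finite. By Fatou's lemma, the outbreak is infinite with probability at least $1/2$.

Finally, with positive probability a child of $o$ starts an infinite tree of blocks, and the first transition infects that child. The epidemic therefore survives. ∎

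## References

[1] A. Satapathi and A. R. Hota, "Game-theoretic protection adoption against networked SIS epidemics," arXiv:2407.03126, 2024.

[2] A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, "Coupled evolutionary behavioral and disease dynamics under reinfection risk," arXiv:2209.07348, 2022.

[3] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173, 2026.

[4] C. Eksin, J. S. Shamma, and J. S. Weitz, "Disease dynamics in a stochastic network game: a little empathy goes a long way in averting outbreaks," *Scientific Reports*, vol. 7, 2017.

[5] F. Bagnoli, P. Liò, and L. Sguanci, "Risk perception in epidemic modeling," arXiv:0705.1974, 2007.

[6] C. B. Kolok, G. Ódor, D. Keliger, and M. Karsai, "Epidemic paradox induced by awareness driven network dynamics," arXiv:2409.01384, 2024.

[7] S. Chatterjee and R. Durrett, "Contact processes on random graphs with power law degree distributions have critical value 0," *Annals of Probability*, vol. 37, 2009.

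[8] X. Huang and R. Durrett, "The contact process on random graphs and Galton–Watson trees," arXiv:1810.06040, 2018.

[9] S. Bhamidi, D. Nam, O. Nguyen, and A. Sly, "Survival and extinction of epidemics on random graphs with general degrees," arXiv:1902.03263, 2019.

[10] Z. He, S. Dhara, and D. Mukherjee, "Waning immunity fails to restore a positive epidemic threshold on power-law networks," arXiv:2604.24684, 2026.

[11] P. Lam and O. Nguyen, "Supercriticality of the SIRS on random networks," arXiv:2604.28150, 2026.

[12] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi, "How to distribute antidote to control epidemics," *Random Structures & Algorithms*, vol. 37, 2010.

[13] Z. Bartha, J. Komjáthy, and D. Valesin, "Degree-penalized contact processes," arXiv:2310.07040, 2023.

[14] J. Fernley and E. Jacob, "Targeted immunisation thresholds for the contact process on power-law trees," arXiv:2312.04438, 2023.

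[15] S. Chatterjee, D. Sivakoff, and M. Wascher, preprint on contact processes with isolation and vigilance, 2025 (cited from memory).

[16] T. Mountford, D. Valesin, and Q. Yao, "Metastable densities for contact processes on power law random graphs," arXiv:1106.4336, 2011.

[17] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024.

[18] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
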